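# The price of an unknown categorical kernel in Gaussian process metamodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process (GP) metamodel with a categorical input shares runs between the $L$ levels through a covariance matrix $T$, which is seldom known. We ask what this ignorance costs. The setting is a noise-free GP with a product kernel, whose continuous factor is known and has regularly decaying eigenvalues, as Matérn kernels do. The cost of a strategy is its expected number of runs, plus its integrated mean squared error divided by a tolerance $\delta\le1$. For an arbitrary family of matrices with average variance at most one, we construct a sequential strategy whose cost is at most a constant times the sum of three terms: the optimal cost for known $T$, the coding redundancy of the family, and $L\log\log(16/\delta)$. Conversely, if all eigenvalues in the family are at least $\nu>0$, every strategy has a worst-case cost of at least the redundancy divided by $\log(eL/\nu)$. The upper bound covers unknown groups, an unknown order and unknown latent positions of the levels, with no separation condition. The results count runs of the code, not computing time.

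## 1 Introduction

This work starts from a nuclear engineering study by Roustant et al. (2018). One input of their simulator is a chemical element with 94 levels, and the training set has three runs per level. Accurate predictions were obtained with a kernel built on five groups supplied by experts, and with a kernel built on the order of atomic numbers. The authors ask whether groups or an order could be found from so few data. Behind both questions lies a more general one: how many extra runs are needed to predict as well as someone who knows the kernel?

Many categorical kernels are available, including general and block matrices (Qian et al., 2008; Roustant et al., 2018) and latent variable models (Zhang et al., 2020). Carpintero Perez et al. (2025) compare them numerically and estimate groups by clustering. Deng and Wu (2026) study the identifiability of latent parameterizations. The gain from sharing runs has been analysed for a given between-level covariance (Chai, 2009; Ashton and Sollich, 2012; Chen et al., 2026). We know of no result bounding, for a general family of kernels, the number of runs lost by having to learn that covariance.

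We give such a bound for noise-free product models with a known, regular continuous factor. The relevant quantity is the *redundancy* of the family: the number of extra nats needed to encode a blurred version of the response when $T$ is unknown. Theorem 1 turns any code into a sequential design and a predictor, at the price of a constant number of runs per nat, after an initial $O(\log\log(16/\delta))$ runs per level. Its constant depends neither on $L$, nor on the family, nor on the conditioning of $T$. Theorem 2 turns any strategy back into a code, for positive definite $T$ and with a logarithmic loss.

In particular, an unknown partition into $G$ groups adds only a multiple of $L\log G$ to the bound. This holds even when the groups are too similar to be identified, since the guarantee concerns prediction.

Two difficulties have to be overcome. A code provides a predictive density, whereas a design has to be planned from a covariance matrix. We pass from one to the other by optimal transport. Next, only a few runs can be afforded at most levels, so the covariance must be learned from fewer and fewer levels. The error made on the unobserved levels then contaminates the learning. We bound this contamination in units of information, and show that it is absorbed by the prediction error already accounted for.

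Section 2 fixes the setting. Section 3 describes the strategy and states the results. Section 4 treats three examples, and Section 5 lists open points. All proofs are in the Appendix.

## 2 Background and notations

### 2.1 GPs with a categorical input

Let $\mathcal X$ be a unit cube, and let $k$ be a continuous, strictly positive definite kernel on $\mathcal X$ with $\int k(x,x)\,dx=1$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ sum to one, and its orthonormal eigenfunctions are denoted by $\phi_j$. Throughout, $k$ is known and satisfies, for some integer $R\ge2$,

$$\lambda_{Rj}\le \frac{\lambda_j}{2R}\qquad\text{for all } j\ge1. \tag{1}$$

This holds when $\lambda_j\asymp j^{-a}\log^{a'}(1+j)$ with $a>1$ and $a'\ge0$. It therefore holds for Matérn kernels and their tensor products (see Ritter, 2000). The letter $C$ denotes constants depending only on $R$.

Let $\mathcal T$ be the set of positive semidefinite $L\times L$ matrices with trace at most $L$. It contains all correlation matrices, as well as heteroscedastic and singular matrices. For $T\in\mathcal T$, the response is a centered GP with

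$$\operatorname{cov}\big(Y(x,u),Y(x',u')\big)=k(x,x')\,T_{u,u'} .$$

We write $Y(x)\in\mathbb R^L$ for the vector of all levels, and $\|Y\|^2=\int|Y(x)|^2dx$. A *run* reveals one value $Y(x,u)$, without noise.

### 2.2 Strategies and their cost

A *strategy* $\mathcal S$ chooses runs one after another, using past outputs and independent random seeds. It stops after a possibly random number $N$ of runs and returns a predictor $\hat Y$. Fix $\delta\in(0,1]$, the reduction in error that is worth one run. We define

$$\operatorname{cost}(\mathcal S,T)=\mathbb E N+\delta^{-1}\,\mathbb E\|Y-\hat Y\|^2 ,\qquad \ell_\delta=\log\log(16/\delta)>1.$$

For a positive semidefinite matrix $M$ with eigenvalues $\mu_i$, put

$$d(M)=\sum_i\min(1,\mu_i)=\min_\Pi\big\{\operatorname{rank}\Pi+\operatorname{tr}(M(I-\Pi))\big\}, \tag{2}$$

where $\Pi$ ranges over orthogonal projections. Put also $d_\delta(T)=\sum_{j\ge1}d(\lambda_jT/\delta)$.

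We use the following result of Dolbeault and Cohen (2022, Theorem 1). The map $A$ is a weighted least squares fit; Dolbeault and Chkifa (2023) give a polynomial-time construction.

**Sampling theorem.** *There is a universal integer $\Gamma\ge1$ with the following property. For every $n$-dimensional subspace $V$ of an $L^2$ space, there is a random linear map $A$ into $V$, reading its argument at no more than $\Gamma n$ points, such that for every $f$,*

$$\mathbb E\|f-Af\|^2\le\Gamma\min_{v\in V}\|f-v\|^2 . \tag{3}$$

It gives the benchmark for known $T$, by standard arguments of average-case analysis (Ritter, 2000).

**Proposition 1.** *For every $T\in\mathcal T$, we have $d_\delta(T)\le\inf_{\mathcal S}\operatorname{cost}(\mathcal S,T)\le\Gamma d_\delta(T)$.*

### 2.3 Redundancy

The *blurred response* is the sequence $Z=(Z_j)_{j\ge1}$ given by

$$Z_j=\int Y(x)\phi_j(x)\,dx+\sqrt\delta\,g_j,$$

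with independent $g_j\sim\mathcal N(0,I_L)$. Its law is $\mathbb P_T=\bigotimes_j\mathcal N(0,\lambda_jT+\delta I_L)$. The sequence $Z$ is never observed and only serves to measure information.

A probability law $\mathbb Q$ on $(\mathbb R^L)^{\mathbb N}$ can be viewed as a code for $Z$. Its mean excess length is the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_T\|\mathbb Q)$. The redundancy of a family $\mathcal F\subset\mathcal T$ is

$$\operatorname{Red}_\delta(\mathcal F)=\inf_{\mathbb Q}\sup_{T\in\mathcal F}\mathrm{KL}(\mathbb P_T\|\mathbb Q).$$

## 3 Emulation with an unknown categorical kernel

Subsections 3.1 and 3.2 provide two tools. Subsection 3.3 contains the strategy and the main theorems. Earlier work is discussed in Subsection 3.4, and Subsection 3.5 explains how to apply the theorems to a given family.

For positive definite matrices $S,H$ of size $n$, Stein's loss is

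$$\Delta(S,H)=\tfrac12\big[\operatorname{tr}(SH)-n-\log\det(SH)\big].$$

It equals $\mathrm{KL}(\mathcal N(0,S)\|\mathcal N(0,H^{-1}))$ and is convex in the precision matrix $H$.

### 3.1 A transport update for precision matrices

Let $q$ be a positive probability density on $\mathbb R^n$, and let $g_H$ be the density of $\mathcal N(0,H)$. By McCann (1995), there is a convex function $\varphi$ whose gradient maps $q$ to $g_H$, and this gradient is unique almost everywhere. By McCann (1997, Section 4), its Hessian in the sense of Alexandrov satisfies

$$q(y)=g_H(\nabla\varphi(y))\,\det\nabla^2\varphi(y)\qquad\text{for almost every } y. \tag{4}$$

Hence $\nabla^2\varphi(y)$ is positive definite almost everywhere. We denote it by $\operatorname{Up}(H,q,y)$.

**Proposition 2.** *If $S$ is positive definite and $y\sim\mathcal N(0,S)$, then*

$$\mathbb E\,\Delta\big(S,\operatorname{Up}(H,q,y)\big)\le\tfrac12\Delta(S,H)+\tfrac12\mathrm{KL}\big(\mathcal N(0,S)\,\|\,q\big).$$

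### 3.2 From precision matrices to subspaces

A precision matrix with small loss tells us which combinations of levels deserve further runs.

**Proposition 3.** *Let $U$ be positive semidefinite, $H$ positive definite and $\eta>0$. Let $W$ be spanned by the eigenvectors of $H$ with eigenvalue less than $1/(4\eta)$, and let $\Pi_W$ be the orthogonal projection on $W$. Then*

$$\dim W+\eta^{-1}\operatorname{tr}\big(U(I-\Pi_W)\big)\le 9\,d(U/\eta)+28\,\Delta(U+\eta I,H).$$

### 3.3 A sequential strategy and its optimality

**Scales.** Let $s$ be the smallest integer with $2^s\ge528\,\Gamma$, and let $\rho=R^s$. Let $n_0$ be the smallest even integer with $2^{n_0/2}\ge2\Gamma+\log(2/\delta)$. With $n_{-1}=0$, set for $b\ge0$

$$n_b=\rho^bn_0,\qquad \gamma_b=\delta/\lambda_{n_b},\qquad J_b=\{n_{b-1}+1,\dots,n_b\},\qquad p_b=|J_b| .$$

**Points.** Apply (3) to $\operatorname{span}(\phi_1,\dots,\phi_n)$ and to the paths of a scalar GP with kernel $k$. By Fubini's theorem, some fixed set of at most $\Gamma n$ points carries a linear predictor with integrated mean squared error at most $\Gamma\sum_{j>n}\lambda_j$. Kriging on that set, or on a larger one, does at least as well.

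We can therefore fix nested sets $X_0\subset X_1\subset\cdots$, each adding a *block* of exactly $\Gamma n_b$ new points, whose integrated kriging variances satisfy

$$\epsilon_b\le\Gamma\sum_{j>n_b}\lambda_j. \tag{5}$$

Let $B$ be the first index with $\epsilon_B\le\delta$.

**Innovations.** List the points of $X_B$ block by block as $x_1,x_2,\dots$, and let $b(i)$ be the block of $x_i$. Gram–Schmidt orthonormalization with respect to $k$ gives

$$Y(x)=\sum_{i\le|X_B|}\psi_i(x)\,\xi_i+Y^\perp(x). \tag{6}$$

Here the $\xi_i$ are independent $\mathcal N(0,T)$ vectors, independent of $Y^\perp$. The functions $\psi_i$ do not depend on $T$. We have $\sum_{b(i)=b}\|\psi_i\|^2=\epsilon_{b-1}-\epsilon_b$ for $b\ge1$, and $\mathbb E\|Y^\perp\|^2=\epsilon_B\operatorname{tr}T$.

Coordinate $u$ of $\xi_i$ is a known linear combination of $Y(x_1,u),\dots,Y(x_i,u)$. It can thus be computed from runs at level $u$ alone. We relabel the first $p_b$ innovations of block $b$ as $(\zeta_j)_{j\in J_b}$.

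**The strategy $\mathcal S_{\mathbb Q}$.** Start from $V_0=\mathbb R^L$, and write $\Pi_b$ for the orthogonal projection on $V_b$. For $b=0,\dots,B$:

1. With a fresh seed, draw a map $A_b:\mathbb R^L\to V_b$ as in the sampling theorem, taking $A_0=I$. Run the levels read by $A_b$ at all points of $X_b$. If $b=B$, stop.
2. For $j\in J_b$, let $y_j$ be $A_b\zeta_j$ plus an independent artificial noise $\mathcal N(0,2\gamma_bI)$ on $V_b$.
3. Start from $H=(1+2\gamma_b)^{-1}I$ on $V_b$. For each $j\in J_b$ in turn, replace $H$ by $\operatorname{Up}(H,q_j,y_j)$, with $q_j$ given by (7) below. Let $\bar H_b$ be the average of the last $p_b/2$ iterates.
4. Let $V_{b+1}\subset V_b$ be spanned by the eigenvectors of $\bar H_b$ with eigenvalue less than $1/(8\gamma_b)$.

If $V_b=\{0\}$, then $A_b=0$ and the remaining stages are empty. The predictor is

$$\hat Y=\sum_i\psi_i\,A_{b(i)}\xi_i .$$

It remains to define $q_j$. For $j\in J_b$, put $\sigma_j^2=2\gamma_b-\delta/\lambda_j$, which is at least $\gamma_b$. Let $f_j(\cdot\mid z)$ be the density on $V_b$ of $\mathcal N(\lambda_j^{-1/2}\Pi_bz_j,\sigma_j^2I)$. Then

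$$q_j(y)=\frac{\int f_j(y\mid z)\prod_{i<j}f_i(y_i\mid z)\,\mathbb Q(dz)}{\int\prod_{i<j}f_i(y_i\mid z)\,\mathbb Q(dz)} . \tag{7}$$

The strategy depends on $k$, $L$, $\delta$ and $\mathbb Q$ only.

**Theorem 1.** *Assume (1). For every probability law $\mathbb Q$ on $(\mathbb R^L)^{\mathbb N}$ and every $T\in\mathcal T$,*

$$\operatorname{cost}(\mathcal S_{\mathbb Q},T)\le C\big[d_\delta(T)+\mathrm{KL}(\mathbb P_T\|\mathbb Q)+L\ell_\delta\big].$$

The theorem can also be read in terms of a budget. Suppose that someone who knows $T$ reaches the error $\varepsilon$ with $M\ge\varepsilon$ runs, and take $\delta=\varepsilon/M$. Then $d_\delta(T)\le2M$ by Proposition 1. If $\mathrm{KL}(\mathbb P_T\|\mathbb Q)+L\ell_\delta\le M$, the strategy $\mathcal S_{\mathbb Q}$ reaches the error $3C\varepsilon$ with at most $3CM$ runs on average.

The next result goes in the other direction. It applies to all strategies, however they choose their runs.

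**Theorem 2.** *For every strategy $\mathcal S$ there is a law $\mathbb Q$ such that, for every positive definite $T\in\mathcal T$ with smallest eigenvalue $\tau_{\min}$,*

$$2\,\mathrm{KL}(\mathbb P_T\|\mathbb Q)\le\log(eL/\tau_{\min})\,\operatorname{cost}(\mathcal S,T).$$

Together, the two theorems determine the minimax cost of a family with a nugget, up to a logarithmic factor and the term $L\ell_\delta$.

**Corollary 1.** *Assume (1). Let $\mathcal F\subset\mathcal T$ be a nonempty family of matrices with all eigenvalues at least $\nu>0$, and put $d_\delta(\mathcal F)=\sup_{T\in\mathcal F}d_\delta(T)$. Then*

$$\max\Big\{d_\delta(\mathcal F),\frac{2\operatorname{Red}_\delta(\mathcal F)}{\log(eL/\nu)}\Big\}\le\inf_{\mathcal S}\sup_{T\in\mathcal F}\operatorname{cost}(\mathcal S,T)\le C\big[d_\delta(\mathcal F)+\operatorname{Red}_\delta(\mathcal F)+L\ell_\delta\big].$$

*The upper bound does not need the condition on the eigenvalues.*

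They also show that exponentially many methods, each with its own sequential design, can be matched without running each of them.

**Corollary 2.** *Assume (1). For any strategies $\mathcal S_1,\mathcal S_2,\dots$ there is one strategy $\mathcal S$ such that, for all $i$ and all positive definite $T\in\mathcal T$,*

$$\operatorname{cost}(\mathcal S,T)\le C\big[\log(eL/\tau_{\min})\operatorname{cost}(\mathcal S_i,T)+\log i+L\ell_\delta\big].$$

### 3.4 Related works

The predictor $\hat Y$ has the form of Smolyak's construction for tensor product problems (Wasilkowski and Woźniakowski, 1995): a few combinations of levels receive many points, and many receive few. There the subspaces are given. Here they are learned from the same runs that are used for prediction.

Bounding a statistical risk by a code length goes back to Barron and Cover (1991), and the use of the chain rule with predictive densities follows Yang and Barron (1999). Those results concern density estimation from complete observations.

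The proof of Proposition 2 combines the Monge–Ampère equation with an integration by parts, as in Cordero-Erausquin (2002). Serre (2018) uses this scheme to control determinants of positive matrix fields, and Fathi (2019) links Hessians of transport potentials to Stein kernels. The box estimate of Guth (2010) is a geometric relative. Propositions 1 to 3 serve as tools here; the contribution lies in Theorems 1 and 2.

Entropy bounds for general matrix families are known in other observation models. Cai et al. (2021) estimate principal subspaces of spiked models from fully observed data. Amsel et al. (2025) approximate a matrix from matrix–vector products, each of which returns a whole vector. Adaptive sampling of single entries is studied by Krishnamurthy and Singh (2013), for low rank and under an incoherence condition. Theorem 1 uses single values, and assumes neither low rank, nor incoherence, nor a spectral gap.

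### 3.5 Guideline for usage

When a prior on $T$ is available, no transport map has to be computed. One plugs in the posterior mean of the kernel.

**Corollary 3.** *Assume (1), and let $T$ have a prior $\pi$ on $\mathcal T$. Replace steps 3 and 4 by the following rule. Compute the posterior mean $\bar T_b$ of $T$ given $A_0,\dots,A_b$ and $y_1,\dots,y_{n_b}$. Let $V_{b+1}$ be spanned by the eigenvectors of $A_b\bar T_bA_b^\top$ with eigenvalue above $6\gamma_b$. The resulting strategy $\mathcal S$ satisfies*

$$\int\operatorname{cost}(\mathcal S,T)\,\pi(dT)\le C\Big[\int d_\delta(T)\,\pi(dT)+\operatorname{MI}(T;Z)+L\ell_\delta\Big],$$

*where $\operatorname{MI}$ denotes mutual information.*

For a guarantee at each $T$, it is enough to count parameters. Let $\operatorname{Ent}_\delta(\mathcal F)$ be the logarithm of the smallest number of matrices in $\mathcal T$ that approximate every member of $\mathcal F$ within $\delta/L$, entry by entry. Write $\|\cdot\|_1$ for the trace norm. The true matrix need not belong to the family.

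**Corollary 4.** *Assume (1). For every nonempty $\mathcal F\subset\mathcal T$ there is a strategy $\mathcal S$ such that, for all $T\in\mathcal T$,*

$$\operatorname{cost}(\mathcal S,T)\le C\Big[d_\delta(T)+\operatorname{Ent}_\delta(\mathcal F)+\delta^{-1}\inf_{T'\in\mathcal F}\|T-T'\|_1+L\ell_\delta\Big].$$

Table 1 covers the usual kernels. There is no need to choose between its rows: the entropy of a union of $M$ families exceeds the largest of their entropies by at most $\log M$.

| Family in $\mathcal T$ | Unknown | Bound on $\operatorname{Ent}_\delta$ |
|---|---|---|
| $G$ groups, compound symmetry within groups | partition, covariances | $L\log G+G(G+3)\Lambda$ |
| $G$ groups of size at most $m$, general within groups | partition, covariances | $L\log G+2(G^2+mL)\Lambda$ |
| Ordinal: $T_{u,u'}=\kappa(F(u),F(u'))$, $F(u)\in[0,1]$ | order, warping | $L\log\lceil2cL/\delta\rceil$ |
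| Latent variables: the same, with $F(u)\in[0,1]^r$ | positions | $rL\log\lceil2cL/\delta\rceil$ |
| Rank at most $r\le L$ | all entries | $3rL\Lambda$ |

*Table 1. Here $\Lambda=\log(4L/\delta)$. Group kernels have constant between-group blocks. The correlation kernel $\kappa$ is fixed and $c$-Lipschitz in each argument for the supremum norm, with $c>0$.*

## 4 Examples

In the comments of this section, $\lambda_j\asymp j^{-a}$ with $a>1$, and implicit constants depend on $k$. Then $\sum_j\min(1,t\lambda_j)\lesssim t^{1/a}$ for all $t\ge0$, with a matching lower bound for $t\ge1$. Propositions 4 and 5 do not need this rate.

### Example 1: unknown groups

Let $T$ be a correlation matrix in the first family of Table 1, with within-group correlations at least $1-w$. The contrasts within groups give $L-G$ eigenvalues at most $w$. The other $G$ eigenvalues sum to at most $L$. If $G^2\Lambda\le L$, Corollary 4 gives

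$$\frac{\operatorname{cost}(\mathcal S,T)}{L}\lesssim\delta^{-1/a}\Big[(G/L)^{1-1/a}+w^{1/a}\Big]+\log G+\ell_\delta .$$

Treating the levels separately costs order $\delta^{-1/a}$ per level. The bracket is the gain from the group structure, and it is obtained without being told the groups. If moreover $d_\delta(T)\ge L(\log G+\ell_\delta)$, knowing $T$ could improve the cost by a constant factor at most.

### Example 2: parameters have to be paid for

**Proposition 4.** *Let $1\le r\le L$ and $\delta\le\lambda_{9r}$. Every strategy has cost at least $rL/11$ for some correlation matrix of rank at most $r$.*

For $\delta=\lambda_{9r}$, the known-kernel cost of these matrices is $O\big(rL\,(r/L)^{1-1/a}\big)$. When $r\ll L$, learning the kernel is therefore the dominant expense. The upper bound $O(rL\Lambda)$ of Corollary 4 is sharp here up to the factor $\Lambda$.

### Example 3: fixed designs are not enough

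Let $T^{(u)}=L\,\mathbf e_u\mathbf e_u^\top$, where $\mathbf e_u$ is a coordinate vector. This is a heteroscedastic kernel with two groups.

**Proposition 5.** *If the runs of $\mathcal S$ are chosen independently of the outputs, then*

$$\max_u\operatorname{cost}(\mathcal S,T^{(u)})\ge L\sum_j\min(1,\lambda_j/\delta).$$

The right-hand side has order $L\delta^{-1/a}$. This family has entropy at most $\log L$, so a sequential strategy has cost $O\big((L/\delta)^{1/a}+L\ell_\delta\big)$. As $\delta\to0$, fixed designs lose a factor of order at least $L^{1-1/a}$. In particular, Theorem 1 cannot hold for sliced Latin hypercubes chosen in advance.

## 5 Conclusion

For noise-free product models with a known continuous kernel satisfying (1), emulating the response and encoding its blurred version are nearly equivalent problems. Any structure on the levels that has a short description can be exploited without being known in advance. This gives a quantitative reason to look for parsimonious categorical kernels.

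Several questions remain open. The constants are large, and no efficient algorithm is claimed for a general family. Nothing is proved here about maximum likelihood, observation noise or an unknown continuous kernel. Several categorical inputs can be merged into one, but the term $L\ell_\delta$ then involves the product of their numbers of levels, where one would hope for the sum. Finally, the logarithmic gap in Corollary 1 has not been closed.

## Appendix

We use two standard facts about sequential designs, and assume without loss of generality that no run is repeated. Call *transcript* the seeds together with the runs and their outputs.

- Given the transcript, $Y$ has the same Gaussian law as if the realized design had been fixed in advance.
- The likelihood ratio of a finite transcript under two positive definite kernels is the ratio of the Gaussian densities at the realized design.

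Both hold because each decision is a function of the seeds and past outputs. The update $\operatorname{Up}$ can be taken jointly measurable, since the monotone coupling is unique and depends weakly continuously on its marginals (McCann, 1995).

**Proof of Proposition 1.** The covariance operator $K$ of $Y$ has eigenvalues $\lambda_j\tau_i$, where the $\tau_i$ are those of $T$. List them as $\theta_1\ge\theta_2\ge\cdots$.

After $n$ runs, the conditional covariance is $K^{1/2}(I-\Pi)K^{1/2}$ for an orthogonal projection $\Pi$ of rank at most $n$. Its trace is at least $\sum_{i>n}\theta_i$. Hence the cost is at least

$$\min_{n\ge0}\Big\{n+\delta^{-1}\sum_{i>n}\theta_i\Big\}=d_\delta(T).$$

For the upper bound, apply (3) to the span of the eigenfunctions with $\theta_i>\delta$. ∎

**Proof of Proposition 2.** We may assume that $D=\mathrm{KL}(\mathcal N(0,S)\|q)$ is finite. Put $F=\nabla\varphi$ and $\chi=F^\top H^{-1}F$. Under $q$, the variable $\chi$ is chi-squared with $n$ degrees of freedom. The variational inequality for KL gives

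$$\tfrac14\mathbb E\chi(y)\le D+\log\int e^{\chi/4}q=D+\tfrac n2\log2<\infty .$$

The distributional Hessian of $\varphi$ is a positive semidefinite matrix measure, with absolutely continuous part $\nabla^2\varphi$. Since $S\nabla g_S(y)=-y\,g_S(y)$, every smooth compactly supported $h\ge0$ satisfies

$$\int h\operatorname{tr}(S\nabla^2\varphi)\,g_S\le\int h\,y^\top F\,g_S-\int(S\nabla h)^\top F\,g_S .$$

Let $h$ increase to $1$ with $\sup|\nabla h|\to0$. As $F(y)$ is square integrable, we obtain

$$\mathbb E\operatorname{tr}(S\nabla^2\varphi(y))\le\mathbb E\,y^\top F(y)\le\tfrac12\operatorname{tr}(SH)+\tfrac12\mathbb E\chi(y).$$

On the other hand, (4) gives

$$\mathbb E\log\det\nabla^2\varphi(y)=\mathbb E\log q(y)+\tfrac12\log\det(2\pi H)+\tfrac12\mathbb E\chi(y),$$

where $\mathbb E\log q(y)=-D-\frac12\log\det(2\pi eS)$. The terms in $\chi$ cancel on subtraction, which leaves

$$2\,\mathbb E\,\Delta(S,\nabla^2\varphi(y))\le\tfrac12\operatorname{tr}(SH)-\tfrac n2-\tfrac12\log\det(SH)+D=\Delta(S,H)+D .\qquad∎$$

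**Proof of Proposition 3.** By scaling, take $\eta=1$. Put $S=U+I$, $M=S^{1/2}HS^{1/2}$ and $\Delta=\Delta(S,H)$. If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $M$, then $2\Delta=\sum_if(\mu_i)$, with $f(t)=t-1-\log t\ge0$.

Let $P$ be the spectral projection of $U$ on its eigenvalues above $1$, and let $r$ be its rank. Then $d(U)=r+\operatorname{tr}(U(I-P))$.

For $x\in W\cap\ker P$, we have $x^\top Hx\le|x|^2/4\le\frac12x^\top S^{-1}x$. This subspace has dimension at least $\dim W-r$. By the min–max principle, at least that many $\mu_i$ are at most $1/2$. Since $f\ge1/6$ on $(0,1/2]$, we get

$$\dim W\le r+12\Delta .$$

Next, $I-\Pi_W\preceq4H$ and $UP\preceq S^{1/2}PS^{1/2}$. Using $t\le2+2f(t)$, we find

$$\operatorname{tr}\big(UP(I-\Pi_W)\big)\le4\operatorname{tr}(PM)\le4\sum_{i\le r}\mu_i\le8r+16\Delta .$$

Finally, $\operatorname{tr}(U(I-P)(I-\Pi_W))\le\operatorname{tr}(U(I-P))$. Adding the three bounds gives the result. ∎

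**Proof of Theorem 1.** We may assume that $D=\mathrm{KL}(\mathbb P_T\|\mathbb Q)$ is finite. The $p_b$ are even, with $n_b\le2p_b$ and $p_b\ge n_0+2b$. Condition (1), applied $s$ times, gives

$$n_{b+1}/\gamma_{b+1}\le2^{-s}\,n_b/\gamma_b . \tag{8}$$

It also gives $\sum_{j>n}\lambda_j\le\sum_{i\ge0}R^{i+1}n\,\lambda_{R^in}\le2Rn\lambda_n$. By (5),

$$\epsilon_b\le2R\Gamma\,\delta\,n_b/\gamma_b . \tag{9}$$

Define the random quantities

$$e_b=\operatorname{tr}(T(I-\Pi_b)),\qquad r_b=\operatorname{tr}\big((I-A_b)T(I-A_b)^\top\big),\qquad U_b=A_bTA_b^\top .$$

Then $r_0=0$ and $e_b\le L$. Applying (3) to the eigenvectors of $T$, conditionally on $V_b$, gives $\mathbb Er_b\le\Gamma\,\mathbb Ee_b$.

On $V_b$, put $S_b=U_b+2\gamma_bI$ and $\Delta_b=\Delta(S_b,\bar H_b)$. Losses and divergences on the zero space are zero. We study the three finite sums

$$\mathcal V=\sum_{b<B}n_b\,\mathbb E\dim V_{b+1},\qquad\mathcal E=\sum_{b<B}\frac{n_b}{\gamma_b}\mathbb Ee_{b+1},\qquad\mathcal A=\sum_{b<B}\frac{n_b}{\gamma_b}\mathbb Er_b .$$

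They control, respectively, the number of runs, the prediction error, and the contamination caused by reading few levels. By (8) and the choice of $s$,

$$\mathcal A\le\Gamma2^{-s}\mathcal E\le\mathcal E/528 . \tag{10}$$

Let $\omega$ collect the seeds used to draw the $A_b$. For $j\in J_b$, the objects $V_b$, $A_b$, $q_j$ and the current iterate $H$ are functions of $(\omega,y_1,\dots,y_{j-1})$. The vector $\zeta_j$ is independent of these variables. Conditionally on them, $y_j\sim\mathcal N(0,S_b)$. Put

$$D_j=\mathbb E\,\mathrm{KL}(\mathcal N(0,S_b)\|q_j).$$

*Step 1: total information.* We claim that

$$\sum_{j\le n_{B-1}}D_j\le D+\mathcal A/2 . \tag{11}$$

We define two laws for $(\omega,\tilde Z,\zeta,y)$, with indices $j\le n_{B-1}$. Under both, $\omega$ has its usual law and is independent of $(\tilde Z,\zeta)$. Under both, $V_b$ and $A_b$ are computed from $(\omega,y)$ by the rules of the strategy.

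- Under $\mathbb M$, the $\zeta_j$ are independent $\mathcal N(0,T)$, and $\tilde Z_j=\sqrt{\lambda_j}\,\zeta_j+\sqrt\delta\,g_j$ with independent standard Gaussian $g_j$. Given $(\omega,\tilde Z,\zeta)$ and $y_1,\dots,y_{j-1}$, the vector $y_j$ is Gaussian on $V_b$, with covariance $\sigma_j^2I$ and mean
$$\lambda_j^{-1/2}\Pi_b\tilde Z_j+(A_b-\Pi_b)\zeta_j .$$
- Under $\mathbb M'$, the vector $\tilde Z$ follows the corresponding marginal of $\mathbb Q$. The conditional law of $\zeta$ given $\tilde Z$ is unchanged. The $y_j$ are generated as above, without the term $(A_b-\Pi_b)\zeta_j$.

Under $\mathbb M$, the vector $\tilde Z$ follows a marginal of $\mathbb P_T$. Moreover, $y_j$ is $A_b\zeta_j$ plus a fresh noise of variance $\delta/\lambda_j+\sigma_j^2=2\gamma_b$. So $(\omega,\zeta,y)$ has the same law as in the strategy.

Under $\mathbb M'$, the conditional density of $y_j$ given $(\omega,y_1,\dots,y_{j-1})$ is $q_j$, by (7). By the chain rule, the divergence between the two marginals of $(\omega,y)$ is therefore $\sum_jD_j$. It is at most $\mathrm{KL}(\mathbb M\|\mathbb M')$, and a second use of the chain rule gives

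$$\mathrm{KL}(\mathbb M\|\mathbb M')\le D+\sum_{b<B}\sum_{j\in J_b}\frac{\mathbb E|(A_b-\Pi_b)\zeta_j|^2}{2\sigma_j^2}.$$

Since $\Pi_b-A_b=\Pi_b(I-A_b)$, each numerator is at most $\mathbb Er_b$. As $\sigma_j^2\ge\gamma_b$ and $p_b\le n_b$, (11) follows.

*Step 2: Stein losses.* Fix $b<B$. Let $a_i$ be the expected value of $\Delta(S_b,H)$ after $i$ updates in stage $b$. We have $\mathbb E\operatorname{tr}U_b\le2\operatorname{tr}T+2\mathbb Er_b\le4\Gamma L$ and $\gamma_b\ge\delta$. Hence

$$a_0\le\tfrac12\mathbb E\operatorname{tr}U_b+\tfrac L2\log\Big(1+\frac1{2\gamma_b}\Big)\le L\big(2\Gamma+\log(2/\delta)\big)\le2^{n_0/2}L .$$

Proposition 2, applied conditionally, gives $a_i\le\frac12a_{i-1}+\frac12D_{n_{b-1}+i}$. Unroll this recursion and sum over $p_b/2<i\le p_b$. The total weight of $a_0$ is at most $2^{-p_b/2}$, and that of each $D_j$ is at most $1$. By convexity of the loss,

$$\frac{p_b}2\,\mathbb E\Delta_b\le2^{-b}L+\sum_{j\in J_b}D_j .$$

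Sum over $b$, and use $n_b\le2p_b$ and (11). This yields

$$\sum_{b<B}n_b\,\mathbb E\Delta_b\le8L+4D+2\mathcal A . \tag{12}$$

*Step 3: subspaces.* Write a vector $\xi\sim\mathcal N(0,T)$ as $A_b\xi+(I-A_b)\xi$, with $A_b$ held fixed. For every orthogonal projection $\Pi$, this gives

$$\operatorname{tr}(T(I-\Pi))\le2\operatorname{tr}(U_b(I-\Pi))+2r_b,\qquad\operatorname{tr}(U_b(I-\Pi))\le2\operatorname{tr}(T(I-\Pi))+2r_b .$$

Use the first inequality with $\Pi=\Pi_{b+1}$, and the second together with (2). We obtain

$$\frac{e_{b+1}}{4\gamma_b}\le\frac{\operatorname{tr}(U_b(I-\Pi_{b+1}))}{2\gamma_b}+\frac{r_b}{2\gamma_b},\qquad d\Big(\frac{U_b}{2\gamma_b}\Big)\le d\Big(\frac T{\gamma_b}\Big)+\frac{r_b}{\gamma_b}.$$

The range of $U_b$ lies in $V_b$. Proposition 3 on $V_b$, with $\eta=2\gamma_b$, therefore gives

$$\dim V_{b+1}+\frac{e_{b+1}}{4\gamma_b}\le9\,d(T/\gamma_b)+10\,\frac{r_b}{\gamma_b}+28\,\Delta_b . \tag{13}$$

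For $j\in J_b$ we have $1/\gamma_b\le\lambda_j/\delta$, so $\sum_bn_b\,d(T/\gamma_b)\le2d_\delta(T)$. Multiply (13) by $n_b$, take expectations, sum over $b<B$ and insert (12):

$$\mathcal V+\mathcal E/4\le18\,d_\delta(T)+112\,D+224\,L+66\,\mathcal A .$$

By (10), the last term is at most $\mathcal E/8$. Thus

$$\mathcal V+\mathcal E/8\le18\,d_\delta(T)+112\,D+224\,L . \tag{14}$$

*Step 4: cost.* Stage $0$ uses $\Gamma n_0L$ runs. Stage $b\ge1$ runs at most $\Gamma\dim V_b$ levels at $|X_b|\le2\Gamma n_b$ points. Therefore

$$\mathbb EN\le\Gamma n_0L+2\Gamma^2\rho\,\mathcal V .$$

By (6), $Y-\hat Y=\sum_i\psi_i(I-A_{b(i)})\xi_i+Y^\perp$. Each $\xi_i$ is centered and independent of $A_{b(i)}$ and the preceding terms taken together. The remainder $Y^\perp$ is centered and independent of the sum. All cross terms thus have mean zero, and (9) gives

$$\mathbb E\|Y-\hat Y\|^2\le\sum_{b=1}^B\epsilon_{b-1}\,\mathbb Er_b+\epsilon_BL\le\delta\,\big(2R\Gamma^2\mathcal E+L\big).$$

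Since $n_0\le C\ell_\delta$, the theorem follows from (14). ∎

**Proof of Theorem 2.** Run $\mathcal S$ on a reference GP whose categorical matrix is $L\,I_L$, and set $\hat Y=0$ if it never stops. Let $\mathbb Q$ be the resulting law of the sequence $\big(\int\hat Y\phi_j+\sqrt\delta\,g_j\big)_j$. It does not depend on $T$.

Fix a positive definite $T\in\mathcal T$ with finite cost. Then $\tau_{\min}I\preceq T\preceq LI$. Let $K$ and $K_0$ be the covariance matrices of a design of $N$ runs, under $T$ and under the reference. Schur's product theorem gives

$$(\tau_{\min}/L)\,K_0\preceq K\preceq K_0 .$$

The likelihood ratio of a transcript with outputs $o$ is therefore

$$\Big(\frac{\det K_0}{\det K}\Big)^{1/2}\exp\Big(-\tfrac12o^\top(K^{-1}-K_0^{-1})o\Big)\le(L/\tau_{\min})^{N/2}.$$

So the divergence between the two laws of the transcript is at most $\frac12\log(L/\tau_{\min})\,\mathbb EN$.

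Given the transcript, the true law of $Z$ is a mixture of white noise laws of variance $\delta$, centered at the coefficients of $Y$. In the reference experiment, it is the white noise law centered at the coefficients of $\hat Y$. By convexity of KL and Bessel's inequality, the mean conditional divergence is at most $\mathbb E\|Y-\hat Y\|^2/(2\delta)$.

The chain rule, followed by marginalization on $Z$, gives

$$2\,\mathrm{KL}(\mathbb P_T\|\mathbb Q)\le\log(L/\tau_{\min})\,\mathbb EN+\delta^{-1}\mathbb E\|Y-\hat Y\|^2 ,$$

which implies the claim. ∎

**Proof of Corollaries 1 and 2.** The lower bound of Corollary 1 follows from Proposition 1 and Theorem 2. The upper bound is Theorem 1 for a law $\mathbb Q$ within $1$ of the infimum defining the redundancy.

For Corollary 2, let $\mathbb Q_i$ be associated with $\mathcal S_i$ by Theorem 2, and put $\mathbb Q=\sum_i\mathbb Q_i/(i(i+1))$. Then

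$$\mathrm{KL}(\mathbb P_T\|\mathbb Q)\le\mathrm{KL}(\mathbb P_T\|\mathbb Q_i)+\log(i(i+1)).$$

Apply Theorem 1, and bound $d_\delta(T)$ by $\operatorname{cost}(\mathcal S_i,T)$. ∎

**Proof of Corollary 3.** Take $\mathbb Q=\int\mathbb P_T\,\pi(dT)$. The $\pi$-average of $\mathrm{KL}(\mathbb P_T\|\mathbb Q)$ is $\operatorname{MI}(T;Z)$. The new rule is step 4 of the strategy applied to

$$H_b^*=\big(A_b\bar T_bA_b^\top+2\gamma_bI\big)^{-1}\quad\text{on } V_b .$$

This is the inverse of the posterior mean of $S_b$, so it minimizes the posterior mean of $\Delta(S_b,\cdot)$.

The matrices $\bar H_b$ can still be defined along the new strategy. Steps 1 and 2 of the proof of Theorem 1 hold for any rule choosing $V_b$ from the earlier maps and the earlier $y_j$. Hence (12) holds for the $\bar H_b$. After averaging over $\pi$, it holds for the $H_b^*$ as well. Steps 3 and 4 then apply with $H_b^*$, all expectations being averaged over $\pi$. ∎

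**Proof of Corollary 4 and of the bounds in Table 1.** Put $S=\lambda_jT+\delta I$ and $S'=\lambda_jT'+\delta I$. By concavity of $\log\det$,

$$2\,\mathrm{KL}(\mathcal N(0,S)\|\mathcal N(0,S'))\le\operatorname{tr}\big((S-S')(S'^{-1}-S^{-1})\big)\le\lambda_j\|T-T'\|_1/\delta ,$$

because both inverses lie between $0$ and $\delta^{-1}I$. Summing over $j$ gives $\mathrm{KL}(\mathbb P_T\|\mathbb P_{T'})\le\|T-T'\|_1/(2\delta)$.

Two matrices within $\delta/L$ entrywise are within $L\delta$ in trace norm. Let $\mathbb Q$ be the uniform mixture of the laws $\mathbb P_{T''}$ over a smallest approximating set. Then

$$\mathrm{KL}(\mathbb P_T\|\mathbb Q)\le\operatorname{Ent}_\delta(\mathcal F)+\frac L2+\frac1{2\delta}\inf_{T'\in\mathcal F}\|T-T'\|_1 ,$$

and Theorem 1 applies.

For the table, cut the range of each parameter into intervals, and keep one member of the family from each nonempty cell.

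- There are at most $G^L$ partitions. For each, the first two families are described by $G(G+3)/2$ and by at most $G^2+mL$ entries respectively, all in $[-L,L]$. Each entry needs $\lceil2L^2/\delta\rceil\le e^{2\Lambda}$ intervals.
- For each coordinate of $F(u)$, intervals of length $\delta/(2cL)$ suffice.
- A matrix of rank at most $r$ in $\mathcal T$ equals $MM^\top$, where $M$ has $rL$ entries in $[-\sqrt L,\sqrt L]$. Intervals of length $\delta/(2rL^{3/2})$ suffice, and $\lceil4rL^2/\delta\rceil\le e^{3\Lambda}$ of them are needed per entry. ∎

**Proof of Proposition 4.** Draw $a_1,\dots,a_L$ independently and uniformly on the unit sphere of $\mathbb R^r$, and put $T_{u,u'}=a_u^\top a_{u'}$. We can write $Y(x,u)=a_u^\top W(x)$, where $W$ consists of $r$ independent GPs with kernel $k$. Reveal $W$ to the strategy and condition on it. Let $\mu$ be the smallest eigenvalue of $\int W(x)W(x)^\top dx$.

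Each of the $N_u$ runs at level $u$ is now a linear measurement of $a_u$. Let $P_u$ project on the span of the directions measured so far. Given the transcript, $(I-P_u)a_u$ is uniform on a centered sphere of $\ker P_u$. The mean squared error at level $u$ is therefore at least $\mu\,(1-\mathbb E|P_ua_u|^2)$.

When $P_u$ has rank $i<r$, one more run increases $|P_ua_u|^2$ by at most $1/(r-i)$ in conditional mean. For each of the first $\lfloor r/2\rfloor$ runs at level $u$, this is at most $2/r$. At the end,

$$\mathbb E|P_ua_u|^2\le\tfrac2r\,\mathbb EN_u+\mathbb P(N_u>r/2)\le\tfrac4r\,\mathbb EN_u .$$

The contribution of level $u$ to the cost is thus at least

$$\mathbb EN_u+\frac\mu\delta\Big(1-\frac4r\,\mathbb EN_u\Big)_+\ge\min\Big(\frac r4,\frac\mu\delta\Big).$$

Finally, $\int WW^\top\succeq\lambda_{9r}M^\top M$, where $M$ is a $9r\times r$ standard Gaussian matrix. Its smallest singular value is at least $\sqrt{9r}-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=\sqrt r$ gives $\mu/\delta\ge r$ with probability at least $0.39$. The average cost is then at least $0.39\,rL/4>rL/11$. ∎

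**Proof of Proposition 5.** Let $N_u$ be the number of runs at level $u$. Its law does not depend on $T$. Under $T^{(u)}$ the other levels vanish, and the error is at least $L\,\mathbb E\sum_{j>N_u}\lambda_j$, as in the proof of Proposition 1. The cost averaged over $u$ is therefore at least

$$\sum_u\mathbb E\Big[N_u+\delta^{-1}\sum_{j>N_u}\lambda_j\Big]\ge L\sum_j\min(1,\lambda_j/\delta).\qquad∎$$

## References

N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290, 2025.

S. Ashton and P. Sollich. Learning curves for multi-task Gaussian process regression. *Advances in Neural Information Processing Systems* 25, 2012.

A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1991.

T. T. Cai, H. Li and R. Ma. Optimal structured principal subspace estimation: metric entropy and minimax rates. *J. Mach. Learn. Res.* 22, 2021.

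R. Carpintero Perez, S. Da Veiga and J. Garnier. A reproducible comparative study of categorical kernels for Gaussian process regression, with new clustering-based nested kernels. arXiv:2510.01840, 2025.

K. M. A. Chai. Generalization errors and learning curves for regression with multi-task Gaussian processes. *Advances in Neural Information Processing Systems* 22, 2009.

Z. Chen, J. Fan and K. Wang. When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832, 2026.

D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 2002.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

L. Deng and C. F. J. Wu. A general framework for modeling Gaussian process with qualitative and quantitative factors. arXiv:2602.16328, 2026.

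M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.

M. Dolbeault and A. Cohen. Optimal pointwise sampling for $L^2$ approximation. *J. Complexity* 68, 2022.

M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47, 2019.

L. Guth. The endpoint case of the Bennett–Carbery–Tao multilinear Kakeya conjecture. *Acta Math.* 205, 2010.

A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. *Advances in Neural Information Processing Systems* 26, 2013.

R. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 1995.

R. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

P. Z. G. Qian, H. Wu and C. F. J. Wu. Gaussian process models for computer experiments with qualitative and quantitative factors. *Technometrics* 50, 2008.

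K. Ritter. *Average-Case Analysis of Numerical Problems*. Lecture Notes in Mathematics 1733, Springer, 2000.

O. Roustant, E. Padonou, Y. Deville, A. Clément, G. Perrin, J. Giorla and H. Wynn. Group kernels for Gaussian process metamodels with categorical inputs. arXiv:1802.02368, 2018.

D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 35, 2018.

G. Wasilkowski and H. Woźniakowski. Explicit cost bounds of algorithms for multivariate tensor product problems. *J. Complexity* 11, 1995.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

Y. Zhang, S. Tao, W. Chen and D. Apley. A latent variable approach to Gaussian process modeling with qualitative and quantitative factors. *Technometrics* 62, 2020.
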